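# Stein's Lemma for the Reparameterization Trick: Necessary and Sufficient Conditions for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Khan and Schmidt (2019) extended Bonnet's and Price's theorems to Gaussian variance-mean mixtures, assuming that differentiation and integration can be interchanged. We determine when this assumption can be removed. Price's theorem holds for every such mixture, to every order, whenever its two sides are defined. Bonnet's theorem does not. We prove that it holds for all compactly supported integrands if and only if the mixture satisfies an explicit condition on the masses of balls. For a class of mixtures that includes all normal variance-mean mixtures, the same condition is necessary and sufficient with no restriction on support. For example, Bonnet's theorem holds unconditionally for the multivariate Laplace distribution exactly in dimensions one, two and three. We also remove the boundary conditions from the implicit reparameterization trick in every dimension.

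## 1 Introduction

Many gradient estimators in variational inference rest on Stein's lemma (Stein, 1981). For a Gaussian distribution, it yields the identity of Bonnet (1964) for the mean and the identity of Price (1958) for the covariance. Lin et al. (2019, Theorems 6 and 7) carry both over to mixtures of $\mathcal N(\mu+u(w)\alpha,\,v(w)\Sigma)$:

$$
\nabla_\mu\mathbb E[h]=\mathbb E[\nabla h],\qquad
\nabla_\alpha\mathbb E[h]=\mathbb E[u\nabla h],\qquad
\nabla_\Sigma\mathbb E[h]=\tfrac12\mathbb E[v\nabla^2h].
$$

Their smoothness assumptions are mild. However, they take for granted that $\mathbb E[h]$ can be differentiated under the integral sign and that all intermediate expectations exist. These hypotheses must be checked again for each integrand $h$. Their second-order identity also needs $\mathbb E|vh|<\infty$, which can fail for a quadratic $h$ under Student's t-distribution.

Here we ask whether each identity holds as soon as its two sides make sense. The answer is different for the three parameters.

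- For $\mu$, it depends on the mixture, and we give a necessary and sufficient condition (Theorem 1). This is our main result. For the variance-gamma distribution with shape $\beta$ in dimension $d$, the condition is $\beta\ge(d-1)/2$.
- For $\alpha$, the same condition suffices together with a tail bound (Theorem 2). The tail bound cannot be omitted, even for smooth integrands.
- For $\Sigma$, the answer is always yes, for derivatives of every order (Theorem 3).

Finally, Theorem 4 shows that the implicit reparameterization estimator and the score-function estimator have the same mean whenever both means exist.

## 2 Related Works

The closest work is Lin et al. (2019), whose mixture model we use. Stein-type identities for elliptical and more general laws are given by Landsman and Nešlehová (2008) and Mijoule et al. (2023). Voigtlaender (2017) proves Price's theorem to all orders for a single Gaussian, with a tempered distribution as the integrand. Sklaviadis et al. (2026a) prove Bonnet- and Price-type theorems for $C^1$ and $C^2$ integrands under $q$-Gaussians of bounded support, which are not Gaussian mixtures. Sklaviadis et al. (2026b) give a Price-type identity that includes Student's t-distribution, for twice differentiable integrands with bounded gradient. To our knowledge, no necessary and sufficient condition on the mixture was known for Bonnet's theorem.

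Implicit reparameterization is developed by Salimans and Knowles (2013) and Figurnov et al. (2018). Lin et al. (2019, Theorems 5 and 8) obtain it for nonsmooth integrands under a boundary condition in each coordinate. Our proof uses the transform of Rosenblatt (1952) and the transport viewpoint of Jankowiak and Obermeyer (2018).

Our condition strengthens a local version of the $A_1$ condition of Muckenhoupt (1972). Its sufficiency rests on the trace inequality of Meyers and Ziemer (1977), in a form with a fractional maximal function that is studied by Bortz et al. (2026). Lemma 2 is a truncated version of that inequality, proved by the classical boxing argument. We do not claim Lemma 1 or Lemma 2 as new.

## 3 Smoothness Assumptions

We write $h\in W^{1,1}_{\rm loc}$ if $h$ and its distributional gradient are locally integrable functions. Lin et al. (2019) use continuous functions that are absolutely continuous on almost every line (ACL). Under their integrability assumptions, such functions belong to $W^{1,1}_{\rm loc}$. We do not require continuity. Standard facts about Sobolev functions can be found in Ziemer (1989).

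We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\phi_v=\mathcal N(\cdot\,|\,0,vI)$. We fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_1$ and is supported in $B_2$. The positive constants $c$ and $C$ may change from line to line.

## 4 Expectations under a Mixture

Let $w$ have an arbitrary law, let $u=u(w)\in\mathbb R$ and $v=v(w)>0$, and let $\epsilon\sim\mathcal N(0,I_d)$ be independent of $w$. For $\theta=(\mu,\alpha,\Sigma)$ with $\Sigma\succ0$, put

$$
z=\mu+u\alpha+\sqrt v\,\Sigma^{1/2}\epsilon,\qquad F(\theta)=\mathbb E_\theta[h(z)].
$$

We fix $\theta$ and write $\mathbb E=\mathbb E_\theta$. The law $Q$ of $z$ has the density

$$
q(z)=\mathbb E_w\,\mathcal N(z\,|\,\mu+u\alpha,\,v\Sigma).
$$

This density is bounded away from zero on bounded sets, but it need not be bounded above. An expectation is *well-defined* if it converges absolutely. Differentiability always means Fréchet differentiability.

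## 5 Identities for Gaussian Distributions

We apply the following form of Stein's lemma to each component of a mixture.

**Lemma 1 (Stein's Lemma).** *Let $p=\mathcal N(\cdot\,|\,m,V)$, and let $h$ be integrable under $\mathcal N(m,(1+\delta)V)$ for some $\delta>0$. Let $P$ be a homogeneous differential operator of order $k$ with constant coefficients. If the distribution $Ph$ is a function or a signed Radon measure with $\int p\,|Ph|<\infty$, then*

$$
\int p\,Ph=(-1)^k\int h\,Pp .
$$

*Proof.* By the definition of $Ph$, the identity holds with $p_R=\chi(\cdot/R)p$ in place of $p$. For $R\ge1$ we have $|Pp_R|\le C\,\mathcal N(\cdot\,|\,m,(1+\delta)V)$. Let $R\to\infty$ and use dominated convergence on both sides. ∎

## 6 Identities for Exponential-family Mixtures

### 6.1 Gaussian Variance-mean Mixtures

The results of this subsection are proved in Appendix A.

**Definition 1.** A function $h\in W^{1,1}_{\rm loc}$ is *admissible* if $\mathbb E[\nabla h]$ is well-defined and $F(\mu',\alpha,\Sigma)$ is well-defined for all $\mu'$ near $\mu$.

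Thus admissibility asks only that Bonnet's identity can be written down.

**Definition 2.** The mixture satisfies the *ball condition* if for every $R$ there is a constant $C_R$ such that

$$
Q(B(x,r))\le C_R\,r^{d-1}\,(r+|x-y|)\,q(y)\tag{1}
$$

for almost every $y\in B_R$, all $x\in B_R$ and all $0<r\le R$.

Taking $x=y$ gives the local $A_1$ condition. The ball condition holds whenever $q$ is locally bounded.

**Definition 3.** The mixture is *tame* if $u$ is bounded on $\{v<v_0\}$ for some $v_0>0$.

Scale mixtures ($u=0$), normal variance-mean mixtures ($u=v$) and mean mixtures ($v=1$) are tame for every mixing law.

**Theorem 1 (Bonnet's Theorem for the Location).** *For every Gaussian variance-mean mixture in every dimension, the following are equivalent.*

*(i) The ball condition holds.*

*(ii) For every admissible $h$ with compact support, $F$ is differentiable in $\mu$ at $\theta$ and*

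$$
\nabla_\mu\mathbb E[h(z)]=\mathbb E[\nabla h(z)].\tag{2}
$$

*If the mixture is tame, they are also equivalent to the following.*

*(iii) For every admissible $h$, $F$ is differentiable in $\mu$ at $\theta$ and (2) holds.*

*When (i) fails, some admissible $h$ with compact support has unbounded difference quotients of $F$ at $\mu$.*

For the usual families, the condition can be read off from the law of $v$.

**Corollary 1.1.** *Suppose that $u/v$ is bounded on $\{v<v_0\}$ for some $v_0>0$. Let $p(r)=\mathbb E[v^{-d/2}e^{-r^2/(2v)}]$. Then (iii) holds if and only if*

$$
\int_0^r t^{d-1}p(t)\,dt\le C\,r^{d-1}s\,p(s)\qquad(0<r\le s\le1).\tag{3}
$$

*For $d\ge2$, this is equivalent to $r\,p(r)\le C\,s\,p(s)$ on the same range.*

**Example 1.1.** Lin et al. (2019) treat the skew Gaussian, exponentially modified Gaussian, Student's t and normal inverse-Gaussian distributions. All four are tame. Their densities are bounded, since $\mathbb E[v^{-d/2}]<\infty$. Hence (2) holds for every admissible $h$.

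**Example 1.2.** The variance-gamma distribution has $u=v\sim\mathrm{Gamma}(\beta,1)$. Statement (iii) holds if and only if $\beta\ge(d-1)/2$. For the multivariate Laplace distribution ($\beta=1$), this means $d\le3$. If $d\ge2$ and $\beta<1/2$, then (2) fails even for a continuous ACL function with compact support. Details are in Appendix A.5.

Next we differentiate in $\mu$ and $\alpha$ jointly. Put $\kappa=(1+|u|)/\sqrt v$.

**Theorem 2 (Bonnet's Theorem for the Skewness).** *Assume the ball condition. Let $h\in W^{1,1}_{\rm loc}$ satisfy $\mathbb E[(1+|u|)|\nabla h|]<\infty$, and let $F$ be well-defined near $\theta$. Suppose that for some $R\ge0$ and some neighborhood $\mathcal U$ of $\theta$,*

$$
\sup_{\theta'\in\mathcal U}\mathbb E_{\theta'}\big[\kappa\,|h(z)|\,\mathbf 1\{|z|\ge R\text{ or }|u|\ge R\}\big]<\infty.\tag{4}
$$

*Then $F$ is differentiable in $(\mu,\alpha)$ at $\theta$, identity (2) holds, and*

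$$
\nabla_\alpha\mathbb E[h(z)]=\mathbb E[u\nabla h(z)].
$$

*For a tame mixture, (4) holds whenever $\mathbb E_{\theta'}[(1+|u|)|h|]$ is bounded near $\theta$. If (4) holds with $R=0$, the ball condition is not needed.*

We do not claim that (4) is necessary, but it cannot simply be deleted.

**Example 2.1.** For the exponentially modified Gaussian with $d\ge2$, there is a smooth $h$ such that $\mathbb E_{\theta'}[(1+|u|)(|h|+|\nabla h|)]<\infty$ for every $\theta'$, although $F$ is not continuous in $\alpha$. It is constructed in Appendix A.7.

The second-order identity needs no condition on the mixture.

**Theorem 3 (Price's Theorem).** *Let the mixing law be arbitrary. Let $h$ be measurable, with $F(\mu,\alpha,\Sigma')$ well-defined for all $\Sigma'$ near $\Sigma$. Then $F$ is infinitely differentiable in $\Sigma$ at $\theta$. For symmetric matrices $A_1,\dots,A_k$ and $P=\prod_{j=1}^k\frac12\operatorname{tr}(A_j\nabla^2)$,*

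$$
D_\Sigma^kF[A_1,\dots,A_k]=\mathbb E[v^k\,Ph(z)]\tag{5}
$$

*whenever the distribution $Ph$ is a function and the right side is well-defined. Moreover, each of the identities*

$$
\nabla_\Sigma F=\tfrac12\mathbb E[v\nabla^2h(z)],\qquad
\nabla_\Sigma F=\tfrac12\mathbb E\big[\Sigma^{-1}(z-\mu-u\alpha)\nabla^Th(z)\big]\tag{6}
$$

*holds whenever its own right side, with weak derivatives, is well-defined.*

The proof also allows $Ph$ to be a signed Radon measure, as for $h(z)=\max(z_1,0)$ and $k=1$. The right side of (5) is then read as $\mathbb E_w[v^k\int\mathcal N(\cdot\,|\,\mu+u\alpha,v\Sigma)\,d(Ph)]$.

**Example 3.1.** Take the standard Student's t-distribution with three degrees of freedom, so that $\mathbb E[v]=3$ and $\mathbb E[v^2]=\infty$. Theorem 3 applies to $h(z)=\max(z_1,0)^2$, whose weak Hessian is bounded. Here $\mathbb E[vh]=\infty$ and $\nabla h$ is unbounded, so the hypotheses of Lin et al. (2019) and of Sklaviadis et al. (2026b) both fail.

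### 6.2 Continuous Exponential-family Mixtures

Let $D$ be a product of $d$ open intervals with left endpoints $l_j\ge-\infty$. Consider a density

$$
q(z|\lambda)=\prod_{j=1}^dq_j(z_j\,|\,z_{<j},\lambda)
$$

on $D$, where $\lambda$ is any one scalar parameter. The factors may be exponential families, but we do not use this. Let $\psi_j$ be the conditional CDF of $q_j$, and put

$$
\Psi=(\psi_1,\dots,\psi_d)^T,\qquad S_j=\partial_\lambda\log q_j,\qquad f=[\nabla_z\Psi]^{-1}\partial_\lambda\Psi .
$$

We make two regularity assumptions, neither of which involves $h$.

- **(A1)** Each $q_j$ is positive and continuous on $D$, and $\Psi$ is locally Lipschitz in $z$.
- **(A2)** We have $\mathbb E|S_j|<\infty$ and $\mathbb E[S_j\,|\,z_{<j}]=0$. Also $\partial_\lambda\psi_j=\int_{l_j}^{z_j}\partial_\lambda q_j\,dt$, and this function is locally bounded on $D$.

**Theorem 4 (Implicit Reparameterization Trick).** *Assume (A1) and (A2), and let $h\in W^{1,1}_{\rm loc}(D)$. Then*

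$$
\mathbb E[h(z)\,\partial_\lambda\log q(z|\lambda)]=-\mathbb E[f(z)^T\nabla h(z)]
$$

*whenever both sides are well-defined.*

The proof is in Appendix B. No boundary condition appears, and the individual terms $f_j\partial_jh$ need not be integrable. Under the interchange assumption of Lin et al. (2019), the left side equals $\partial_\lambda\mathbb E[h]$. Some assumption of this kind is still needed here, as Example 2.1 shows for the pair $(w,z)$.

## References

- Bonnet, G. (1964). Transformations des signaux aléatoires à travers les systèmes non linéaires sans mémoire. *Annales des Télécommunications* 19.
- Bortz, S., Moen, K., Olivo, A., Pérez, C., and Rela, E. (2026). Weighted Sobolev inequalities via the Meyers–Ziemer framework: measures, isoperimetric inequalities, and endpoint estimates. arXiv:2603.05382.
- Figurnov, M., Mohamed, S., and Mnih, A. (2018). Implicit reparameterization gradients. *NeurIPS*.
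- Jankowiak, M., and Obermeyer, F. (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*.
- Landsman, Z., and Nešlehová, J. (2008). Stein's lemma for elliptical random vectors. *J. Multivariate Anal.* 99.
- Lin, W., Khan, M. E., and Schmidt, M. (2019). Stein's lemma for the reparameterization trick with exponential family mixtures. arXiv:1910.13398.
- Meyers, N. G., and Ziemer, W. P. (1977). Integral inequalities of Poincaré and Wirtinger type for BV functions. *Amer. J. Math.* 99.
- Mijoule, G., Raič, M., Reinert, G., and Swan, Y. (2023). Stein's density method for multivariate continuous distributions. *Electron. J. Probab.* 28.
- Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* 165.
- Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
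- Salimans, T., and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis* 8.
- Sklaviadis, S., Möllenhoff, T., Martins, A. F. T., Figueiredo, M. A. T., and Khan, M. E. (2026a). A Stein identity for q-Gaussians with bounded support. arXiv:2603.03673.
- Sklaviadis, S., Lin, W., Martins, A. F. T., Figueiredo, M. A. T., Möllenhoff, T., and Khan, M. E. (2026b). The Bayesian learning rule beyond KL geometry. arXiv:2610.31308.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Voigtlaender, F. (2017). A general version of Price's theorem. arXiv:1710.03576.
- Ziemer, W. P. (1989). *Weakly Differentiable Functions*. Springer.

## Appendix A. Gradient Identities for Gaussian Variance-mean Mixtures

Our hypotheses and conclusions are preserved by invertible affine changes of $z$, after adjusting radii and constants. We therefore take $\mu=0$ and $\Sigma=I$, so that

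$$
z=u\alpha+\sqrt v\,\epsilon,\qquad q(x)=\mathbb E_w\,\phi_v(x-u\alpha).
$$

Write $F_h(t)=\mathbb E[h(z+t)]$. We often use the bound $\phi_v(\xi)\le C|\xi|^{-d}$, which is uniform in $v$.

### A.1 Auxiliary Lemmas

**Lemma 2 (Trace Inequality).** *Let $\nu$ be a finite measure, let $\rho>0$, and put $M(y)=\sup_{0<r\le6\rho}r^{1-d}\nu(B(y,r))$. For $g\in C_c^\infty(\mathbb R^d)$,*

$$
\int|g|\,d\nu\le C_d\int\big(|\nabla g|+\rho^{-1}|g|\big)M\,dy .
$$

*Proof.* By Sard's theorem, almost every $s>0$ is a regular value of $|g|$. For such $s$, let $E=\{|g|>s\}$ and define the measure

$$
\sigma_s(A)=\mathcal H^{d-1}(A\cap\partial E)+\rho^{-1}|A\cap E|.
$$

Fix $x\in E$. The ratio $|E\cap B(x,r)|/|B_r|$ is continuous in $r$ and equals one for small $r$. If it equals $1/2$ for some $r\le\rho$, the relative isoperimetric inequality gives $r^{d-1}\le C\mathcal H^{d-1}(B(x,r)\cap\partial E)$. Otherwise it exceeds $1/2$ at $r=\rho$. In both cases there is $r_x\le\rho$ with $r_x^{d-1}\le C\sigma_s(B(x,r_x))$.

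By Vitali's covering lemma, we can choose disjoint balls $B(x_i,r_i)$ of this kind whose fivefold enlargements cover $E$. If $y\in B(x_i,r_i)$, then $B(x_i,5r_i)\subset B(y,6r_i)$. Hence

$$
\nu(E)\le\sum_i(6r_i)^{d-1}\inf_{B(x_i,r_i)}M\le C\int M\,d\sigma_s .
$$

Integrate over $s$ and use the coarea formula. ∎

The next two lemmas concern a perturbation $(t,a)$ of $(\mu,\alpha)$, of size $\rho=|t|+|a|$. We work on an event $\Omega$ in one of two settings:

- $a=0$ and $\Omega$ is the whole sample space;
- $a$ is arbitrary and $\Omega=\{|u|\le U\}$ for a fixed $U<\infty$.

In both settings, $|t+ua|\le C_0\rho$ on $\Omega$ for a fixed $C_0$. Define the measure $\nu(A)=\mathbb P(\Omega,\ z+t+ua\in A)$.

**Lemma 3.** *Assume the ball condition and fix $R$. There is a constant $C$ such that, for all small $\rho$, almost every $y\in B_R$ and all $r\le6\rho$,*

$$
\nu(B(y,r))\le C\,r^{d-1}\rho\,q(y).
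$$

*Proof.* If $a=0$, apply (1) with $x=y-t$.

Suppose that $\alpha=0$. Given $w$, the probability that $m+\sqrt v\epsilon\in B(y,r)$ is a nonincreasing function of $|y-m|$. Let $x$ be the point of the segment $[0,y]$ with $|x|=\max(|y|-C_0\rho,0)$. Then $\nu(B(y,r))\le Q(B(x,r))$ and $|x-y|\le C_0\rho$, so (1) applies again.

Now suppose that $\alpha\ne0$. Put $L=I+a\alpha^T/|\alpha|^2$ and $\delta=2|a|/|\alpha|$, and take $\rho$ so small that $\delta\le1/2$. Then $L\alpha=\alpha+a$ and $|L\xi|^2\ge(1-\delta)|\xi|^2$. By convexity,

$$
e^{-(1-\delta)s}\le(1-2\delta)e^{-s}+2\delta e^{-s/2},
$$

so $\phi_v(L\xi)\le\phi_v(\xi)+C\rho\,\phi_{2v}(\xi)$. The density of $\nu$ at $t+Lx$ is at most $\mathbb E_w\phi_v(L(x-u\alpha))$. A change of variables therefore gives

$$
\nu(B(y,r))\le C\,Q(B(x_0,2r))+C\rho\,Q'(B(x_0,2r)),
$$

where $x_0=L^{-1}(y-t)$ and $Q'$ is the law of $u\alpha+\sqrt{2v}\,\epsilon$. Since $|x_0-y|\le C\rho$, the first term is controlled by (1). Since $q$ is bounded below on $B_R$, it remains to show that $Q'(B(x_0,2r))\le Cr^{d-1}$.

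Let $Y=\max(|x_0-u\alpha|,\sqrt v)$. If $Y\le s$ and $|\epsilon|<1$, then $z\in B(x_0,2s)$. Thus

$$
\mathbb P(Y\le s)\le C\,Q(B(x_0,2s))\le Cs^{d-1}\qquad(s>0).
$$

The last inequality is trivial for $s\ge1$. For $s<1$ it follows from (1), applied with one fixed reference point at which $q$ is finite.

If $Y\ge4r$, then $\phi_{2v}(\cdot-u\alpha)\le CY^{-d}$ on $B(x_0,2r)$. Therefore

$$
Q'(B(x_0,2r))\le\mathbb P(Y\le4r)+C\sum_{k\ge2}2^{-kd}\,\mathbb P(Y\le2^{k+1}r)\le Cr^{d-1}.\qquad∎
$$

**Lemma 4.** *Assume the ball condition. Let $h\in W^{1,1}$ have compact support and satisfy $\int(|h|+|\nabla h|)q<\infty$. Then, as $\rho\to0$,*

$$
\mathcal R(h):=\mathbb E\Big[\mathbf 1_\Omega\big(h(z+t+ua)-h(z)-(t+ua)^T\nabla h(z)\big)\Big]=o(\rho).
$$

*Proof.* Let the support of $h$ lie in $B_R$, and let $\rho\le1$ be small. Let $\eta_s$ be a standard radial mollifier supported in $B_s$, and write $h_s=\eta_s*h$. By (1) with $x=y$,

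$$
\eta_s*q\le Cq\quad\text{a.e. on }B_R\qquad(0<s\le1).\tag{7}
$$

Lemmas 2 and 3 give

$$
\int|g|\,d\nu\le C\int(\rho|\nabla g|+|g|)\,q\qquad\big(g\in C_c^\infty(B_{R+1})\big).\tag{8}
$$

First let $h\in C_c^\infty(B_R)$. Put $N=\int|\nabla h|q$ and $g=h-h_\rho$. We have

$$
|\nabla g|\le|\nabla h|+\eta_\rho*|\nabla h|,\qquad |g|\le\int_0^\rho\eta_s*|\nabla h|\,ds .
$$

By (7), $\int|\nabla g|q\le CN$ and $\int|g|q\le C\rho N$. By (8), also $\int|g|\,d\nu\le C\rho N$.

On $\Omega$, the mean value theorem gives

$$
|h_\rho(z+t+ua)-h_\rho(z)|\le C\rho^{1-d}\int_{B(z,(C_0+1)\rho)}|\nabla h| .
$$

The expectation of the right side is $C\rho^{1-d}\int|\nabla h(y)|\,Q(B(y,(C_0+1)\rho))\,dy$, which is at most $C\rho N$ by (1). The linear term of $\mathcal R(h)$ is at most $C_0\rho N$. Adding these bounds, we obtain

$$
|\mathcal R(h)|\le C\rho\int|\nabla h|\,q,\tag{9}
$$

where $C$ does not depend on $h$, $t$ or $a$.

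Now let $h$ be as in the statement. By (7), mollification is uniformly bounded in the $L^1(q)$ norm on functions supported in $B_R$. It converges to the identity on the dense subspace $C_c(B_R)$. Hence $h_s\to h$ and $\nabla h_s\to\nabla h$ in $L^1(q)$. By (8), $h_s$ also converges in $L^1(\nu)$, and its limit is $h$ because $\nu$ has a density. Thus (9) extends to $h$, and likewise to $h-h_s$ for small $s$.

For fixed $s$, Taylor's theorem gives $\mathcal R(h_s)=O(\rho^2)$. Consequently

$$
\limsup_{\rho\to0}\frac{|\mathcal R(h)|}{\rho}\le C\int|\nabla h-\nabla h_s|\,q,
$$

and the right side tends to zero with $s$. ∎

The last lemma bounds a value of the density from below by masses of balls. It holds for every mixing law.

**Lemma 5.** *Let $d\ge2$. For every $y\in\mathbb R^d$ and $r>0$, there is a point $y_*$ with $|y_*-y|=3r$ and*

$$
Q(B(y_*,r))^2\le\tfrac12\,|B_r|\,q(y)\,Q(B(y_*,2r)).
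$$

*Proof.* Rotate so that $\alpha$ lies on the first axis, and write $x=(x_1,x')$. Choose a unit vector $e\in\mathbb R^{d-1}$ with $y'=|y'|e$. Put $y_*=(y_1,y'+3re)$, $B=B(y_*,r)$ and $Tx=(2x_1-y_1,x')$.

For $x\in B$ we have $|x'|\ge|y'|+2r$, so $|x'|^2\ge|y'|^2+2(x_1-y_1)^2$. For every point $m=(m_1,0)$ of the axis, it follows that

$$
|y-m|^2+|Tx-m|^2=2(x_1-m_1)^2+2(x_1-y_1)^2+|y'|^2+|x'|^2\le2|x-m|^2 .
$$

Hence $\phi_v(x-m)^2\le\phi_v(y-m)\,\phi_v(Tx-m)$ for every $v$. The Cauchy–Schwarz inequality in $w$ gives $q(x)^2\le q(y)\,q(Tx)$. The map $T$ has Jacobian $2$ and sends $B$ into $B(y_*,2r)$. Therefore

$$
\frac{Q(B)^2}{|B|}\le\int_Bq^2\le q(y)\int_Bq(Tx)\,dx\le\tfrac12\,q(y)\,Q(B(y_*,2r)).\qquad∎
$$

### A.2 Proof of Theorem 1: Sufficiency

Lemma 4 with $a=0$ shows that (i) implies (ii). Clearly (iii) implies (ii). We now show that (i) implies (iii) for a tame mixture.

Let $h$ be admissible. Choose $\delta>0$ so that $F_h$ is well-defined on the cube $K=[-\delta,\delta]^d$. Put $G(x)=q(x)+\sum_jq(x-t_j)$, where the $t_j$ are the vertices of $K$. Then $\int|h|G<\infty$.

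Decrease $v_0$ so that $\mathbb P(v>4v_0)>0$. Restricting the mixture to a part of this event on which $u$ and $v$ are bounded shows that

$$
q(x)\ge c\,e^{-|x|^2/(4v_0)}.
$$

Write $q=q_++q_-$ for the contributions of $\{v\ge v_0\}$ and $\{v<v_0\}$.

The smooth function $t\mapsto e^{|t|^2/(2v_0)}q_+(x-t)$ is an average of exponentials of convex functions, so it is nonnegative and convex. Its maximum on $K$ is attained at a vertex and is at most $CG(x)$. By convexity, its gradient is at most $CG(x)$ on $K/2$. Hence $|\nabla q_+(x-t)|\le CG(x)$ for $t\in K/2$.

For $v<v_0$ and $|\xi|\ge1$ we have $|\nabla\phi_v(\xi)|\le Ce^{-|\xi|^2/(3v_0)}$. Since $u$ is bounded on $\{v<v_0\}$, there is an $R$ such that, for $|x|>R/2$ and $t\in K/2$, the function $q_-(x-t)$ is $C^1$ and

$$
|\nabla q_-(x-t)|\le Ce^{-|x|^2/(4v_0)}\le CG(x).
$$

Let $g=(1-\chi(\cdot/R))h$. By dominated convergence, $F_g(t)=\int g(x)q(x-t)\,dx$ is differentiable at zero, with gradient $-\int g\nabla q$. The functions $gq$, $g\nabla q$ and $q\nabla g$ are integrable. Thus $gq\in W^{1,1}(\mathbb R^d)$, and its gradient integrates to zero. This gives $\nabla F_g(0)=\int q\nabla g$. Applying Lemma 4 to $h-g$ completes the proof of (iii). ∎

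### A.3 Proof of Theorem 1: Necessity

Assume that $F_h(t)-F_h(0)=O(|t|)$ as $t\to0$, for every admissible $h$ with compact support. We derive (1). This proves that (ii) implies (i), and it also proves the last assertion of the theorem.

**Step 1. For every $R$, we have $Q(B(x,r))\le C_Rr^{d-1}$ for $x\in B_R$ and $r>0$.**

This is trivial for $d=1$. Let $d\ge2$ and suppose that it fails. Then there are $x_n\to x_*$ and $r_n\to0$ such that $m_n=Q(B(x_n,r_n))$ satisfies $m_n/r_n^{d-1}\to\infty$. Passing to a subsequence, we may assume that

$$
r_n\le2^{-n-2},\qquad m_n\ge2^{n(d+1)}r_n^{d-1}.
$$

Let $\ell$ be a line through the origin that contains $\alpha$. Then $q(x)\le C\operatorname{dist}(x,\ell)^{-d}$, which forces $x_*\in\ell$. Choose a unit vector $e\perp\ell$ and define

$$
y_n=x_*+2^{-n}e,\qquad h(x)=\sum_n\frac n{m_n}\,\chi\Big(\frac{x-y_n}{r_n}\Big).
$$

Fix $t$. For all large $n$, the ball $B(y_n,2r_n)$ is at distance at least $2^{-n-1}$ from the line $\ell+t$. This holds by construction if $t\in\ell$, and otherwise the distance has a positive limit. So for large $n$, the $n$-th term contributes at most

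$$
Cn\,2^{nd}\,r_n^{d-1}/m_n\le Cn2^{-n}
$$

to $\int(|h|+|\nabla h|)\,q(\cdot-t)$. Since $q$ is locally bounded below, the series converges in $W^{1,1}$. Thus $h$ is admissible and has compact support. But $y_n-x_n\to0$ and $F_h(y_n-x_n)\ge n$, which is a contradiction.

**Step 2. A uniform bound on difference quotients.**

Fix $R$. Let $X$ be the space of $h\in W^{1,1}(\mathbb R^d)$ that vanish outside $B_R$ and have $\|h\|_X=\int|\nabla h|q<\infty$. Poincaré's inequality and the lower bound on $q$ give $\|h\|_{W^{1,1}}\le C\|h\|_X$, so $X$ is a Banach space.

Apply Lemma 2 with $\rho=1$ to the law of $z+t$, and use Step 1. After mollification and Fatou's lemma, this gives

$$
\mathbb E|h(z+t)|\le C\|h\|_X\qquad(h\in X,\ |t|\le R).
$$

So every $h\in X$ is admissible. The functionals $h\mapsto(F_h(t)-F_h(0))/|t|$, for $0<|t|\le R$, are continuous on $X$. By our assumption they are bounded at each $h$. The uniform boundedness principle yields

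$$
|F_h(t)-F_h(0)|\le C_R\,|t|\int|\nabla h|\,q\qquad(h\in X,\ |t|\le R).\tag{10}
$$

In the remaining steps, $x$, $y$ and $r$ range over a bounded set, and $R$ is taken large enough.

**Step 3. The case $d\ge2$.**

Apply (10) with $h=\chi((\cdot-y)/r)$ and $t=y-x$. We get

$$
Q(B(x,r))\le C(1+|x-y|/r)\,Q(B(y,2r)).
$$

Cover $B(x,2r)$ by a bounded number of balls of radius $r/2$ with centers in $B(x,2r)$, and apply this inequality to each of them. The result is

$$
Q(B(x,2r))\le C(1+|x-y|/r)\,Q(B(y,r)).\tag{11}
$$

Let $y_*$ be the point from Lemma 5. By (11), $Q(B(y_*,2r))\le CQ(B(y_*,r))$. Lemma 5 then gives $Q(B(y_*,r))\le Cr^dq(y)$. Using (11) once more, with $y_*$ in place of $y$, we obtain (1).

**Step 4. The case $d=1$.**

Let $y$ be a Lebesgue point of $q$. Let $h_1$ rise linearly from $0$ to $1$ on $[y-\varepsilon,y]$, and let $h_2$ do the same on $[y+1,y+2]$. Both are continuous and constant on either side of these intervals.

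Apply (10) to $h=h_1-h_2$ with $t=r$ and $t=-r$. Since $h_2$ is $1$-Lipschitz,

$$
\mathbb E[h_1(z+r)-h_1(z-r)]\le2r+Cr\Big(1+\frac1\varepsilon\int_{y-\varepsilon}^yq\Big).
$$

Letting $\varepsilon\to0$ gives $Q(B(y,r))\le Cr(1+q(y))\le Cr\,q(y)$. Now (1) follows from the inclusion $B(x,r)\subset B(y,r+|x-y|)$. ∎

### A.4 Proof of Corollary 1.1

The mixture is tame, so it suffices to compare (1) with (3).

On $\{v<v_0\}$, the ratio

$$
\phi_v(x-u\alpha)/\phi_v(x)=\exp\big(u\,x^T\alpha/v-u^2|\alpha|^2/(2v)\big)
$$

is bounded above and away from zero for bounded $x$. The event $\{v\ge v_0\}$ contributes at most a constant to both $q(x)$ and $p(|x|)$, and both functions are locally bounded below. Hence $q(x)\asymp p(|x|)$ on bounded sets. The function $p$ is positive, continuous and decreasing on $(0,\infty)$.

Taking $x=0$ and $|y|=s$ in (1) gives (3) for almost every $s$, and then for every $s$ by continuity.

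Conversely, assume (3). It extends to any bounded range of $s$ after changing $C$. Taking $r=s$ gives $p(s/2)\le Cp(s)$. Put $\rho=r+|x-y|$. If $|y|\le2\rho$, then the monotonicity of $p$ gives

$$
Q(B(x,r))\le C\int_{B_r}p(|\xi|)\,d\xi\le Cr^{d-1}\rho\,p(2\rho)\le Cr^{d-1}\rho\,q(y).
$$

If $|y|>2\rho$, then $|\xi|\ge|y|/2$ on $B(x,r)$, so

$$
Q(B(x,r))\le Cr^dp(|y|/2)\le Cr^dq(y).
$$

This proves (1).

Finally, the left side of (3) is at least $r^dp(r)/d$. For $d\ge2$ it is at most $r^{d-1}\sup_{t\le r}t\,p(t)$. These two bounds give the last assertion. ∎

### A.5 Example 1.2

Here $p(r)$ is proportional to $\int_0^\infty v^{\beta-1-d/2}e^{-v-r^2/(2v)}\,dv$. As $r\to0$,

$$
p(r)\asymp\begin{cases}r^{2\beta-d},&\beta<d/2,\\ \log(1/r),&\beta=d/2,\\ 1,&\beta>d/2.\end{cases}
$$

Thus (3) holds exactly when $d-2\beta\le1$.

Now let $d\ge2$ and $\beta<1/2$. Consider the Banach space of continuous $W^{1,1}$ functions that vanish outside $B_1$ and have finite norm $\|h\|_\infty+\int|\nabla h|q$. Its elements are ACL and admissible.

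Let $|y|=s$ be small, and put $r=s^\gamma$ with $\gamma=(d-2\beta)/(d-1)>1$. The function $h=\chi((\cdot-y)/r)$ has norm at most $1+Cr^{d-1}s^{2\beta-d}\le C$. It satisfies $F_h(0)\le Cr$ and $F_h(y)\ge Q(B_r)\ge cr^{2\beta}$. Therefore

$$
\frac{F_h(y)-F_h(0)}{|y|}\ge c\,s^{2\beta\gamma-1}-C .
$$

The right side tends to infinity as $s\to0$, because

$$
1-2\beta\gamma=\frac{(1-2\beta)(d-1-2\beta)}{d-1}>0 .
$$

By the uniform boundedness principle, some element of the space has unbounded difference quotients at zero.

### A.6 Proof of Theorem 2

If $R>0$, split $h$ as

$$
h(x)=\mathbf 1\{|u|\le R\}\,\chi(x/R)\,h(x)+g(w,x).
$$

Lemma 4 gives the required first-order expansion for the first term. If $R=0$, put $g=h$. In either case it remains to treat $g$, and this does not use the ball condition.

Note that $|g|\le|h|\,\mathbf 1\{|x|\ge R\text{ or }|u|\ge R\}$ and $\mathbb E[(1+|u|)|\nabla_xg|]<\infty$. For a small $\delta>0$, define

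$$
H_w(m)=\int g(w,x)\,\phi_v(x-u\alpha-m)\,dx,\qquad
\bar H_w=\int|g(w,x)|\,\phi_{(1+\delta)v}(x-u\alpha)\,dx .
$$

By (4), there is a $K$ with $\mathbb E[\kappa\bar H_w]\le K$ and $\mathbb E[\kappa|H_w(t+ua)|]\le K$ for all small $(t,a)$. For almost every $w$, the function $H_w$ is therefore smooth. Differentiating the Gaussian density gives, for each $N$,

$$
|\nabla H_w(m)|\le C_N\,v^{-1/2}\,\bar H_w\qquad(|m|\le N\sqrt v).
$$

By Lemma 1, $\nabla H_w(0)=\mathbb E[\nabla_xg(w,z)\,|\,w]$.

Put $m=t+ua$ and $\rho=|t|+|a|$, so that $|m|\le\rho\kappa\sqrt v$. We must show that $\mathbb E[\Delta_w]\to0$, where

$$
\Delta_w=\rho^{-1}\big|H_w(m)-H_w(0)-m^T\nabla H_w(0)\big|.
$$

On $\{\rho\kappa\le N\}$ we have $\Delta_w\le2C_N\kappa\bar H_w$. Since $\Delta_w\to0$ for almost every $w$, this part of the expectation tends to zero by dominated convergence.

On $\{\rho\kappa>N\}$ we have

$$
\Delta_w\le\frac\kappa N\big(|H_w(m)|+|H_w(0)|\big)+C\kappa\bar H_w .
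$$

The first term has expectation at most $2K/N$. The expectation of the second term over this event tends to zero. Hence $\limsup_{\rho\to0}\mathbb E[\Delta_w]\le2K/N$. Letting $N\to\infty$ proves the identities.

Finally, let the mixture be tame and let $\mathbb E_{\theta'}[(1+|u|)|h|]$ be bounded near $\theta$. On $\{v\ge v_0\}$ we have $\kappa\le C(1+|u|)$. On $\{v<v_0\}$, both $u$ and the conditional mean $m'=\mu'+u\alpha'$ are bounded. For large $R$, the indicator in (4) then forces $|z-m'|\ge1$. On that set,

$$
v^{-1/2}\,\mathcal N(z\,|\,m',v\Sigma')\le C_\delta\,\mathcal N(z\,|\,m',(1+\delta)v\Sigma').
$$

Taking $\delta$ and $\mathcal U$ small gives (4). ∎

### A.7 Example 2.1

Let $v=1$ and $u\sim\mathrm{Exp}(1)$. With $e_1,e_2$ the first two coordinate vectors, put

$$
y_n=n^4e_1+n^3e_2,\qquad h(x)=\sum_{n\ge1}e^{2n^4}\chi(x-y_n).
$$

The sum is locally finite, so $h$ is smooth.

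The distance from $y_n$ to any fixed line is at least $n^3/2$ for large $n$. For fixed $\theta'$, all component means lie on one line. Hence every component density is at most $Ce^{-cn^6}$ on $B(y_n,2)$, uniformly in $u$. It follows that $\mathbb E_{\theta'}[(1+u)(|h|+|\nabla h|)]<\infty$.

Now take $\alpha_n=e_1+e_2/n$, which tends to $e_1$. If $u\in[n^4,n^4+\frac14]$ and $|\epsilon|<\frac12$, then $|u\alpha_n+\epsilon-y_n|<1$. This event has probability $ce^{-n^4}$. Therefore $F(0,\alpha_n,I)\ge ce^{n^4}\to\infty$.

### A.8 Proof of Theorem 3

Choose $\delta\in(0,1)$ so that $F$ is well-defined at $(1+\delta)I$. With $\xi=(x-u\alpha)/\sqrt v$, the component density is

$$
p_w(x;\Sigma')=v^{-d/2}\,\mathcal N(\xi\,|\,0,\Sigma').
$$

Each derivative in $\Sigma'$ is this density times a polynomial in $\xi$ whose coefficients depend only on $\Sigma'$. Hence, for $\|\Sigma'-I\|\le\delta/2$,

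$$
|D^k_{\Sigma'}p_w(x;\Sigma')|\le C_k\,\phi_{(1+\delta)v}(x-u\alpha),
$$

where $C_k$ does not depend on $w$. The right side times $|h(x)|$ is integrable in $(w,x)$. So $F$ is smooth in $\Sigma'$ near $I$ and can be differentiated under the integral sign.

The Gaussian density satisfies $D_\Sigma p_w[A]=\frac v2\operatorname{tr}(A\nabla^2p_w)$. Iterating this identity gives

$$
D^k_\Sigma F[A_1,\dots,A_k]=\mathbb E_w\Big[v^k\int h\,Pp_w\Big].
$$

If the right side of (5) is well-defined, then Lemma 1 applies for almost every $w$. Since $P$ has even order, it gives $\int h\,Pp_w=\int p_w\,Ph$. This proves (5) and the first identity in (6).

For the second identity, put $\zeta=z-u\alpha$. Apply Lemma 1 to the function $\zeta_ih$ and the operator $\partial_j$. For almost every $w$,

$$
\mathbb E[\zeta_i\,\partial_jh\,|\,w]=\mathbb E\big[(\zeta_i\zeta_j/v-\delta_{ij})\,h\,\big|\,w\big]=2\int h\,(\nabla_\Sigma p_w)_{ij}.
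$$

Taking the expectation over $w$ completes the proof. ∎

## Appendix B. Gradient Identities for Continuous Exponential-family Mixtures

### B.1 Proof of Theorem 4

The map $\Psi$ is a continuous bijection from $D$ onto $(0,1)^d$, and it sends $q$ to the uniform law. On a compact box in $D$, assumption (A1) gives

$$
c\,|z_j-z_j'|\le|\psi_j(z)-\psi_j(z')|+C\,|z_{<j}-z'_{<j}| .
$$

By induction on $j$, the map $\Psi$ is locally bi-Lipschitz. Hence $H=h\circ\Psi^{-1}$ belongs to $W^{1,1}_{\rm loc}$, and the chain rule holds almost everywhere.

Put $b=(\partial_\lambda\Psi)\circ\Psi^{-1}$, $\sigma_j=S_j\circ\Psi^{-1}$ and $\sigma=\sum_j\sigma_j$. The chain rule gives $f^T\nabla h=(b^T\nabla H)\circ\Psi$. So we must prove that

$$
\int_{(0,1)^d}\big(H\sigma+b^T\nabla H\big)\,ds=0,
$$

given that $H\sigma$ and $b^T\nabla H$ are integrable. By (A2), each $\sigma_j$ is integrable and $b$ is locally bounded. Moreover, on almost every line in direction $j$,

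$$
b_j(s)=\int_0^{s_j}\sigma_j\,dt=-\int_{s_j}^1\sigma_j\,dt.\tag{12}
$$

Let $H_M$ be the truncation of $H$ to $[-M,M]$, so that $\nabla H_M=\mathbf 1\{|H|<M\}\nabla H$ almost everywhere. For $n>4$, let $\tau_n$ be the continuous function that vanishes outside $[1/n,1-1/n]$, equals one on $[2/n,1-2/n]$, and is linear in between. Put $\zeta_n(s)=\prod_j\tau_n(s_j)$. Integration by parts along coordinate lines gives

$$
\int\zeta_n\big(H_M\sigma+b^T\nabla H_M\big)=-\int H_M\,b^T\nabla\zeta_n .
$$

Use the first formula in (12) near $s_j=0$ and the second near $s_j=1$. The absolute value of the right side is then at most

$$
M\sum_j\int_{\{\min(s_j,1-s_j)<2/n\}}|\sigma_j|\,ds,
$$

which tends to zero as $n\to\infty$.

The integrand on the left is dominated by $|H\sigma|+|b^T\nabla H|$. Letting $n\to\infty$ and then $M\to\infty$ proves the theorem. ∎
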